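\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand{\rect}{\textnormal{rect}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Averaging Proof for the Greedy Approximation of a Step Function with a Waveform Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the closed-form solution, due to Rivero and Vellucci, of the matching pursuit step for a step function and a dictionary of rectangular windows. We give a proof that consists of one change of variables and one use of the Cauchy--Schwarz inequality. It treats all windows at once, with no cases and no optimization over their parameters. Additionally, we correct the stated location of the optimal window, whose center is a half-integer when its length is even, and we identify all of the maximizers.
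\end{abstract}

\section{Introduction}

A sampled signal with abrupt changes in level is naturally described by a few constant pieces. One way to find these pieces is the \emph{matching pursuit} of Mallat and Zhang \cite{MZ}, which repeatedly subtracts from the signal its projection onto the best correlated element of a dictionary. When the dictionary depends on continuous parameters, every iteration is a nonconvex optimization problem.

Rivero and Vellucci \cite{RV} showed that for a step function and rectangular windows this problem reduces to comparing finitely many normalized sums of consecutive data points. Their proof sorts the windows by length. For length at most one they evaluate and estimate the oscillatory integrals \cite[Lemma 2.4]{RV}. For greater lengths they describe the window by a point of a triangle, move this point to an edge by convexity, and then move it to a vertex by quasi-convexity \cite[Lemma 2.5]{RV}.

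The problem without modulation has an earlier history in another language. The primitive of a step function is a polygonal line, and the maximum in question is its H\"older seminorm of order $1/2$. Markevi\v{c}i\=ut\.e, Ra\v{c}kauskas and Suquet \cite[Lemma A.2]{MRS} show that the H\"older seminorm of a polygonal line is reached at two vertices; see also \cite[Section 2]{CHJNW} on piecewise affine interpolation. The inequality in Lemma \ref{L} below is therefore known. The usual argument for it is of the same kind as in \cite{RV}: one locates the endpoints of the window among the steps, studies the quotient as a function of one endpoint, moves that endpoint to a vertex, and repeats with the other.

Our approach leaves the window where it is. We write its integral as an average of sums of consecutive data points, and the required bound follows by averaging the bounds for these sums. The ingredients are classical. Averaging over the shifts of a grid is the principle of systematic sampling \cite{MM}, and probabilistic representations have been used to show that approximation operators preserve H\"older constants \cite{KP}. Our contribution is the resulting short proof, which we have not seen elsewhere. It relies on none of the results just cited.

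The theorems are stated in Section \ref{main}. Section \ref{prel} fixes notation and proves the one lemma we need, and Section \ref{proofs} deduces the theorems. Section \ref{comp} concerns the later iterations of the algorithm and Section \ref{illus} works through an example.

\subsection{Main Results}\label{main}

Write $\rect$ for the indicator function of $[-1/2,1/2]$. Given real numbers $a_1,\dots,a_N$, consider the step function
\begin{equation}\label{def-f}
f(x)=\sum_{j=1}^N a_j\rect(x-j)
\end{equation}
and the atoms
\begin{equation}\label{def-G}
G_\gamma(x)=\frac{1}{\sqrt t}\,\rect\Big(\frac{x-u}{t}\Big)e^{2\pi i\xi x},
\qquad \gamma=(t,\xi,u)\in\Gamma=\R_{>0}\times\R^2 .
\end{equation}
Set
\begin{equation}\label{def-M}
M=\max_{1\le p\le q\le N}\frac{|a_p+\dots+a_q|}{\sqrt{q-p+1}},
\qquad
\gamma_{p,q}=\Big(q-p+1,\ 0,\ \frac{p+q}{2}\Big).
\end{equation}
The first theorem says that modulation brings no gain for a signal of one sign.

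\begin{theorem}[{cf.\ \cite[Theorem 1.1]{RV}}]\label{T1}
Suppose that the $a_j$ are all nonnegative or all nonpositive. Then
\[
\max_{\gamma\in\Gamma}|\langle f,G_\gamma\rangle|=M,
\]
and the maximum is attained at $\gamma_{p,q}$ for every pair $(p,q)$ that is optimal in (\ref{def-M}).
\end{theorem}

Once the modulation is fixed at zero, the signs may be arbitrary.

\begin{theorem}[{cf.\ \cite[Theorem 1.2]{RV}}]\label{T2}
For any real $a_1,\dots,a_N$,
\[
\max_{t>0,\ u\in\R}|\langle f,G_{(t,0,u)}\rangle|=M,
\]
and the maximum is attained at $\gamma_{p,q}$ for every pair $(p,q)$ that is optimal in (\ref{def-M}).
\end{theorem}

In both theorems the optimum thus has $\xi=0$ and an integer length $t\ge1$. Our statements differ from the printed ones in two respects.

The first concerns the center $u$, which is said in \cite{RV} to be an integer. This holds when $t$ is odd, but for even $t$ the center is a half-integer, and the correction cannot be avoided. Indeed, let $N=2$ and $a_1=a_2=1$. Then $M=\sqrt2=\norm{f}_2$, so by the equality case of the Cauchy--Schwarz inequality an optimal atom is a multiple of $f$. This forces $u=3/2$.

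The second concerns the maximum value, which is written in \cite{RV} as
\begin{equation}\label{RV-max}
\max_{0\le k\le N-1}\ \max_{1\le n\le N-k}\max\left\{
\frac{|\sum_{j=n}^{n+k}a_j|}{\sqrt{k+1}},\
\frac{|\sum_{j=n}^{n+k-1}a_j|}{\sqrt{k}},\
\frac{|\sum_{j=n-1}^{n+k-1}a_j|}{\sqrt{k+1}}\right\}.
\end{equation}
Here we read $a_0=0$ and omit the middle entry when $k=0$. The first entry runs through exactly the quotients in (\ref{def-M}) and the other two never exceed $M$, so (\ref{RV-max}) equals $M$. The absolute values are left out in \cite[Theorem 1.1]{RV}, but they are needed for nonpositive data.

\section{Preliminaries}\label{prel}

We use the inner product $\langle f,g\rangle=\int_\R f\overline g\,dx$ and its norm $\norm{\cdot}_2$. An interval $I$ has length $|I|$ and indicator function $\mathbf 1_I$, and a finite set $B$ has $\#B$ elements.

\subsection{The Dictionary and the Greedy Step}

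The atoms (\ref{def-G}) form the \emph{waveform dictionary}, and those with $\xi=0$ form the \emph{wavelet dictionary}. Each atom has norm one, so the residual $Rf=f-\langle f,G_\gamma\rangle G_\gamma$ satisfies $\norm{Rf}_2^2=\norm{f}_2^2-|\langle f,G_\gamma\rangle|^2$. The greedy step therefore maximizes
\begin{equation}\label{inner}
|\langle f,G_\gamma\rangle|=\frac1{\sqrt{|I|}}\left|\int_I f(x)e^{-2\pi i\xi x}\,dx\right|,
\qquad I=\Big[u-\frac t2,\ u+\frac t2\Big].
\end{equation}
For $\gamma=\gamma_{p,q}$ the window is $I=[p-\frac12,q+\frac12]$, and so
\begin{equation}\label{attain}
|\langle f,G_{\gamma_{p,q}}\rangle|=\frac{|a_p+\dots+a_q|}{\sqrt{q-p+1}}.
\end{equation}

\subsection{A Useful Lemma}

\begin{lemma}\label{L}
Let $f$ be as in (\ref{def-f}) and $M$ as in (\ref{def-M}). Then $\left|\int_I f\,dx\right|\le M\sqrt{|I|}$ for every bounded interval $I$.
\end{lemma}

\begin{proof}
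For $|s|\le\frac12$ let $B_s=\{j\in\{1,\dots,N\}: j+s\in I\}$. The substitution $x=j+s$ gives $\int_I\rect(x-j)\,dx=\int_{-1/2}^{1/2}\mathbf 1_I(j+s)\,ds$. Summing over $j$, with and without the weights $a_j$, we get
\begin{equation}\label{average}
\int_I f\,dx=\int_{-1/2}^{1/2}\sum_{j\in B_s}a_j\,ds,
\qquad
\big|I\cap[\tfrac12,N+\tfrac12]\big|=\int_{-1/2}^{1/2}\#B_s\,ds .
\end{equation}
Since $I$ is an interval, $B_s$ is a (possibly empty) set of consecutive indices. Hence, by the Cauchy--Schwarz inequality and the definition of $M$,
\begin{equation}\label{chain}
\Big|\int_I f\,dx\Big|^2
\ \le\ \int_{-1/2}^{1/2}\Big|\sum_{j\in B_s}a_j\Big|^2ds
\ \le\ M^2\int_{-1/2}^{1/2}\#B_s\,ds
\ \le\ M^2|I| ,
\end{equation}
as required.
\end{proof}

\section{Proofs of Main Results}\label{proofs}

\subsection{Proof of Theorem \ref{T1}}

Since $f$ has one sign, (\ref{inner}) and Lemma \ref{L} give, for every $\gamma\in\Gamma$,
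\begin{equation}\label{triangle}
|\langle f,G_\gamma\rangle|\le\frac1{\sqrt{|I|}}\int_I|f|\,dx=\frac1{\sqrt{|I|}}\Big|\int_I f\,dx\Big|\le M .
\end{equation}
By (\ref{attain}), equality holds at $\gamma_{p,q}$ when $(p,q)$ is optimal. \qed

\subsection{Proof of Theorem \ref{T2}}

When $\xi=0$, Lemma \ref{L} says that (\ref{inner}) is at most $M$. Equality at $\gamma_{p,q}$ for optimal $(p,q)$ is again (\ref{attain}). \qed

\medskip
Both theorems are now proved. The following remarks are supplements.

\begin{remark}
If some $a_j\ne0$, then there are no other maximizers in either theorem. To see this, first let $(t,0,u)$ be a maximizer, so that (\ref{chain}) is a chain of equalities with $M>0$. The first equality makes $\sum_{j\in B_s}a_j$ equal to a constant $\sigma$ for almost every $s$. The second gives $\#B_s=\sigma^2/M^2$ for almost every $s$. The third shows that this number is $t$ and that $I\subset[\frac12,N+\frac12]$. Thus $t$ is an integer and $|\sigma|=M\sqrt t$.

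Write the left endpoint of $I$ as $p-\frac12+\lambda$, with $p$ an integer and $0\le\lambda<1$. If $\lambda>0$, then $B_s$ equals each of $B=\{p,\dots,p+t-1\}$ and $B'=\{p+1,\dots,p+t\}$ on a set of positive measure. It follows that
\[
2M\sqrt t=|2\sigma|=\Big|\sum_{j\in B\cup B'}a_j+\sum_{j\in B\cap B'}a_j\Big|
\le M\big(\sqrt{t+1}+\sqrt{t-1}\big)<2M\sqrt t,
\]
a contradiction. So $\lambda=0$ and the maximizer is $\gamma_{p,p+t-1}$, where the pair $(p,p+t-1)$ is optimal by (\ref{attain}).

Finally, a maximizer in Theorem \ref{T1} gives equality in (\ref{triangle}). Then $e^{-2\pi i\xi x}$ is almost everywhere constant on $I\cap\{f\ne0\}$. This set contains an interval of positive length, so $\xi=0$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{L} also applies to multivariate data $a_j\in\R^r$, with the Euclidean norm in place of the absolute value. It applies as well to data indexed by $\{1,\dots,N\}^d$, with $I$ an axis-parallel box and $M$ the corresponding maximum over boxes of indices. One only has to let $s$ range over $[-\frac12,\frac12]^d$.
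\end{remark}

\section{Computational Approach}\label{comp}

Let $S_0=0$ and $S_q=a_1+\dots+a_q$. The quotients in (\ref{def-M}) are $|S_q-S_{p-1}|/\sqrt{q-p+1}$, so the standard use of partial sums finds an optimal pair in $O(N^2)$ operations. Up to its values at finitely many points, the residual is again of the form (\ref{def-f}), with coefficients
\[
Ra_j=\begin{cases}
a_j-\dfrac{S_q-S_{p-1}}{q-p+1} & \text{if } p\le j\le q,\\[2mm]
a_j & \text{otherwise.}
\end{cases}
\]
Hence Theorem \ref{T2} applies at every iteration, as observed in \cite{RV}, and $m$ iterations cost $O(mN^2)$ operations. The exact center $(p+q)/2$ matters here, because a window of even length centered at an integer would cut steps in half.

\section{Illustration}\label{illus}

Take $(a_1,a_2,a_3)=(2,5,-1)$, for which $M=5$, and the window $I=[\frac34,\frac94]$. Then $B_s=\{2\}$ for $s<-\frac14$, $B_s=\{1,2\}$ for $|s|\le\frac14$, and $B_s=\{1\}$ for $s>\frac14$. The identities (\ref{average}) read
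\[
\int_I f\,dx=\tfrac14\cdot5+\tfrac12\cdot7+\tfrac14\cdot2=\tfrac{21}4,
\qquad
|I|=\tfrac14\cdot1+\tfrac12\cdot2+\tfrac14\cdot1=\tfrac32,
\]
and (\ref{chain}) becomes $\frac{441}{16}\le\frac{127}{4}\le\frac{75}{2}=M^2|I|$.

This window also shows the advantage of having no cases. It is longer than one step but contains no whole step, so it falls outside the triangles used in \cite[Section 3]{RV}. That argument needs a second family of triangles to cover such windows, whereas (\ref{average}) holds for all of them.

\section{Conclusions}

The integral of a step function over any window is an average of sums of consecutive data points, and the average number of terms is at most the length of the window. Together with the Cauchy--Schwarz inequality, this gives the closed form of the greedy step for the wavelet dictionary with arbitrary real data, and for the full waveform dictionary with data of one sign. As in \cite{RV}, no closed form is claimed for the full waveform dictionary with data of mixed sign.

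\end{document}
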